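# A SHORT PROOF OF EXACT CONVEXIFICATION FOR INCLUSIVE-EXCLUSIVE WASSERSTEIN BALLS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. An inclusive-exclusive Wasserstein ball is an ambiguity set fitted to source laws that it should contain and source laws that it should avoid. Han (2026) proved that, for quadratic transport and small regularization, the fitting problem is equivalent to a convex quadratic program when the sources are univariate or share a base law up to translation and scaling. We give a simpler proof of the full theorem, including attainment and recovery of optimizers in both directions. Minimizing first over the radius and the margin leaves a convex function of the transport costs that responds linearly to a common shift of those costs. One application of this shift rule both confines the center to the required family and makes the remaining problem strongly convex. No dual weights, separate radius-relaxation theorem, or weak compactness are needed. The argument also shows that the optimal center is unique and that the objective grows quadratically in the Wasserstein distance from it.

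2020 Mathematics Subject Classification. 90C15, 90C25, 49Q22.

Key words and phrases. Wasserstein ambiguity set; convex reformulation; partial minimization; quadratic growth.

## 1. INTRODUCTION

A distributionally robust decision is evaluated against the worst law in an *ambiguity set*, often a Wasserstein ball around observed data (Mohajerin Esfahani and Kuhn, 2018). When the target law has never been observed, the ball has to be learned from other laws. Han (2026) learns it from *inclusive* sources, which attract the ball, and *exclusive* sources, which repel it. Repulsion makes the problem nonconvex. The main theorem of that paper, its Theorem 5, identifies two geometric settings in which an exact convex reformulation nevertheless exists.

The model descends from support vector data description (Tax and Duin, 2004) and its large-margin variant (Wu and Ye, 2009). For Hilbert-space data without negative examples, Wang et al. (2011) proved uniqueness of the center, and Chang et al. (2013) determined when the sign constraint on the squared radius is redundant. Liu et al. (2026) treated negative examples. The radius relaxation, the linearizing substitution, a Pythagorean reduction of the center, and a uniqueness analysis all appear there in Hilbert space. For fixed signed weights, Tornabene et al. (2025) obtained the univariate Wasserstein barycenter by projection onto the cone of quantile functions.

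The only earlier proof of the Wasserstein theorem known to us is that of Han (2026, Appendices A.2 and A.5). It first proves a radius-relaxation theorem and then moves the center and the radius together into the represented family. Attainment takes a further argument: dual-feasible weights bound the center, a second adjustment bounds the radius and the margin, the remaining variables are bounded in turn, and a weakly convergent subsequence is extracted.

We instead eliminate every variable except the center. Minimizing out a threshold to obtain a convex function with a shift rule is the device behind conditional value-at-risk (Rockafellar and Uryasev, 2000) and optimized certainty equivalents (Ben-Tal and Teboulle, 2007). Takeda and Sugiyama (2008) connected it with support vector machines. We apply it to two ordered thresholds, the inner and outer squared radii. This brings three gains:

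- (1) One clipping argument on the real line shows that an optimal radius and margin exist and that the sign constraint is redundant. The parameter hypotheses become the signs of four slopes.
- (2) One identity, (3.5) below, gives the reduction to represented centers and strong convexity together. Attainment is then a Cauchy-sequence estimate.
- (3) Uniqueness of the center and quadratic growth, which the original theorem does not assert, follow from the same estimate.

Section 2 recalls the model and eliminates the radius and the margin. Section 3 states the theorem, and Section 4 concludes. Appendix A contains all proofs. The only transport result taken from the literature is the classical quantile formula, which the original proof also uses.

## 2. METHODOLOGY

**2.1. Wasserstein Geometry.** Let $\mathcal P_2(\mathbb R^d)$ be the set of Borel probability laws on $\mathbb R^d$ with finite second moment. It carries the metric $\mathcal W_2$ defined by

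$$\mathcal W_2^2(\mathbb P,\mathbb Q)=\inf\big\{\mathbb E\|\mathbf Y-\mathbf X\|^2 \;\big|\; \mathbf Y\sim\mathbb P,\ \mathbf X\sim\mathbb Q\big\},$$

where the infimum runs over all couplings.

Fix sources $\mathbb P_1,\dots,\mathbb P_N\in\mathcal P_2(\mathbb R^d)$, of which $N^+\ge1$ are inclusive and $N^-=N-N^+\geq 0$ are exclusive. The index $i$ runs over inclusive sources, $j$ over exclusive sources, and $k$ over all sources. A center $\mathbb Q$ has the cost vector

$$\mathbf c(\mathbb Q):=\big(\mathcal W_2^2(\mathbb P_k,\mathbb Q)\big)_{k=1}^N\in\mathbb R_+^N .$$

**2.2. The Ball Learning Model.** With squared radius $\rho$, margin $t$, and slacks $\boldsymbol\omega\in\mathbb R^N$, the model of Han (2026) for quadratic transport is

$$\begin{aligned}
\inf_{\substack{\mathbb Q\in\mathcal P_2(\mathbb R^d)\\ \rho,t\ge0,\ \boldsymbol\omega\ge0}}\quad&\nu\rho-\mu t+\frac1N\sum_i\omega_i+\frac bN\sum_j\omega_j\\
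\text{s.t.}\quad&c_i(\mathbb Q)-\rho\le\omega_i\quad\forall i,\\
&\rho+t-c_j(\mathbb Q)\le\omega_j\quad\forall j .
\end{aligned}\tag{2.1}$$

We assume throughout that

$$\nu,b>0,\qquad 0\le\mu\le\frac{bN^-}{N},\qquad \nu+\mu<\frac{N^+}{N}.\tag{2.2}$$

These are the hypotheses of the original theorem. Its remaining condition, $\mu\le N^+/N$, follows from them.

**2.3. Eliminating the Radius and the Margin.** Every slack has a positive price, so its unique best value is the positive part of the left side of its constraint. The objective then equals $\Phi(\mathbf c(\mathbb Q),\rho,t)$, where

$$\Phi(\mathbf c,\rho,t):=\nu\rho-\mu t+\frac1N\sum_i(c_i-\rho)_++\frac bN\sum_j(\rho+t-c_j)_+$$

and $(x)_+:=\max\{x,0\}$. For an arbitrary $\mathbf c\in\mathbb R^N$, define

$$\varphi(\mathbf c):=\inf_{\rho\in\mathbb R,\ t\ge0}\Phi(\mathbf c,\rho,t).\tag{2.3}$$

**Lemma 1** (Reduced Objective). *The infimum in (2.3) is attained, and every minimizer satisfies $\rho\ge\min_kc_k$. The function $\varphi$ is convex and Lipschitz, and, with $\mathbf 1=(1,\dots,1)$,*

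$$\varphi(\mathbf c+e\mathbf 1)=\varphi(\mathbf c)+\nu e\qquad\forall e\in\mathbb R.\tag{2.4}$$

*See Appendix A.1 for the proof.*

## 3. EXACT CONVEX REFORMULATION

**3.1. Geometric Settings.** Each setting consists of a Hilbert space $\mathcal H$, a closed convex cone $\mathcal C\subseteq\mathcal H$, and a family of represented laws $\{\mathbb Q_z\}_{z\in\mathcal C}$.

- (i) *Univariate laws.* Here $d=1$ and $\mathcal H=L^2(0,1)$. The cone $\mathcal C$ consists of the elements with a nondecreasing version, and $\mathbb Q_z=\mathrm{Law}(z(U))$ for $U$ uniform on $(0,1)$.
- (ii) *A common base law.* Fix a random vector $\mathbf Z$ in $\mathbb R^d$ with $\mathbb E\mathbf Z=0$ and $\mathbb E\|\mathbf Z\|^2=1$. Here $\mathcal H=\mathbb R^{d+1}$, $\mathcal C=\mathbb R^d\times\mathbb R_+$, and $\mathbb Q_{(\mathbf m,a)}=\mathrm{Law}(\mathbf m+a\mathbf Z)$.

The sources are assumed to be represented, so $\mathbb P_k=\mathbb Q_{z_k}$ with $z_k\in\mathcal C$. In (i) this is no restriction. In both settings the center in (2.1) ranges over all of $\mathcal P_2(\mathbb R^d)$. Norms and inner products of coordinates are those of $\mathcal H$.

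The next lemma is classical in (i). In (ii) it is the transport computation of Han (2026, Appendix A.5), which we reprove in a condensed form.

**Lemma 2** (Pythagorean Identity). *In either setting, for each $\mathbb Q\in\mathcal P_2(\mathbb R^d)$ there is a point $z\in\mathcal C$ such that*

$$\mathcal W_2^2(\mathbb Q_w,\mathbb Q)=\|w-z\|^2+\mathcal W_2^2(\mathbb Q_z,\mathbb Q)\qquad\forall w\in\mathcal C.\tag{3.1}$$

*If $\mathbb Q=\mathbb Q_u$ with $u\in\mathcal C$, then $z=u$. See Appendix A.2 for the proof.*

**3.2. The Convex Program.** Define the continuous affine map $\boldsymbol\ell:\mathcal H\to\mathbb R^N$ by

$$\ell_k(z):=\|z_k\|^2-2\langle z_k,z\rangle.\tag{3.2}$$

Apart from its uniqueness assertion, the following statement is Theorem 5 of Han (2026).

**Theorem 3** (Exact Convexification). *Assume (2.2) and either setting (i) or (ii). Problem (2.1) and the convex quadratic program*

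$$\begin{aligned}
\min_{\substack{z\in\mathcal C,\ s\in\mathbb R\\ t\ge0,\ \boldsymbol\omega\ge0}}\quad&\nu\|z\|^2-\nu s-\mu t+\frac1N\sum_i\omega_i+\frac bN\sum_j\omega_j\\
\text{s.t.}\quad&\ell_i(z)+s\le\omega_i\quad\forall i,\\
&t-s-\ell_j(z)\le\omega_j\quad\forall j
\end{aligned}\tag{3.3}$$

*attain the same minimum $v$. The map*

$$(z,s,t,\boldsymbol\omega)\longmapsto(\mathbb Q,\rho,t,\boldsymbol\omega)=\big(\mathbb Q_z,\ \|z\|^2-s,\ t,\ \boldsymbol\omega\big)\tag{3.4}$$

*is a bijection from the optimizers of (3.3) onto those of (2.1). In particular, every optimal center is represented, and every optimizer of (3.3) has $\rho^*=\|z^*\|^2-s^*\ge0$ and yields an optimal ball of radius $\sqrt{\rho^*}$. Moreover, $z^*$ and the optimal center $\mathbb Q_{z^*}$ are unique. See Appendix A.3 for the proof.*

The proof rests on one identity. Let $\mathbb Q$ be any center and let $z$ be its point from Lemma 2. Taking $w=z_k$ in (3.1) gives

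$$\mathbf c(\mathbb Q)=\boldsymbol\ell(z)+\big(\|z\|^2+\mathcal W_2^2(\mathbb Q_z,\mathbb Q)\big)\mathbf 1 .$$

Everything that is not affine in $z$ is thus common to all sources, and (2.4) extracts it:

$$\boxed{\ \varphi(\mathbf c(\mathbb Q))=G(z)+\nu\,\mathcal W_2^2(\mathbb Q_z,\mathbb Q),\qquad G(z):=\nu\|z\|^2+\varphi(\boldsymbol\ell(z)).\ }\tag{3.5}$$

The function $G$ is strongly convex, and the other term penalizes any center outside the represented family.

**3.3. Stability of the Center.** The following by-product is not needed for Theorem 3.

**Corollary 4** (Quadratic Growth). *Under the hypotheses of Theorem 3, all $\mathbb Q\in\mathcal P_2(\mathbb R^d)$, $\rho\in\mathbb R$, and $t\ge0$ satisfy*

$$\Phi(\mathbf c(\mathbb Q),\rho,t)\ge v+\nu\,\mathcal W_2^2(\mathbb Q_{z^*},\mathbb Q).$$

*See Appendix A.4 for the proof.*

Hence the center of any $\varepsilon$-optimal ball lies within distance $\sqrt{\varepsilon/\nu}$ of the optimal center, whether or not it is represented.

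## 4. CONCLUDING REMARKS

Exact convexification comes from two facts. The reduced objective is convex and linear along common shifts of the costs, and the costs are affine in a Hilbert coordinate up to such a shift. The first fact involves no transport, and the second involves no hyperparameters. The proof therefore applies to any family of laws that is indexed by a closed convex subset of a Hilbert space and satisfies (3.1). It makes no claim about arbitrary multivariate sources.

## APPENDIX A. PROOFS

### A.1. Proof of Lemma 1.

*Proof.* Put $\sigma=\rho+t$, so that the only constraint is $\rho\le\sigma$. Then $\Phi=f(\rho)+g(\sigma)$, where

$$f(\rho)=(\nu+\mu)\rho+\frac1N\sum_i(c_i-\rho)_+,\qquad g(\sigma)=-\mu\sigma+\frac bN\sum_j(\sigma-c_j)_+ .$$

By (2.2), their slopes outside the interval $I=[\min_kc_k,\max_kc_k]$ are as follows.

| | left of $I$ | right of $I$ |
|---|---|---|
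| $f$ | $\nu+\mu-N^+/N<0$ | $\nu+\mu>0$ |
| $g$ | $-\mu\le0$ | $bN^-/N-\mu\ge0$ |

Move $\rho$ and $\sigma$ to their nearest points in $I$. This preserves $\rho\le\sigma$, does not increase $\Phi$, and strictly decreases $\Phi$ if $\rho\notin I$. The infimum is therefore attained on the compact set $\{(\rho,\sigma)\in I^2\mid\rho\le\sigma\}$, and every minimizer has $\rho\in I$.

The other properties pass from $\Phi$ to its minimum over $(\rho,t)$. Indeed, $\Phi$ is jointly convex, it is Lipschitz in $\mathbf c$ with a constant independent of $(\rho,t)$, and $\Phi(\mathbf c+e\mathbf 1,\rho+e,t)=\Phi(\mathbf c,\rho,t)+\nu e$. $\square$

### A.2. Proof of Lemma 2.

*Proof.* In (i), the quantile formula states that $z\mapsto\mathbb Q_z$ is an isometry from $\mathcal C$ onto $(\mathcal P_2(\mathbb R),\mathcal W_2)$ (Villani, 2003, Theorem 2.18; see also Tornabene et al., 2025, Section 3). Take the $z$ with $\mathbb Q_z=\mathbb Q$.

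In (ii), let $\mathbf X\sim\mathbb Q$ and set $z=(\mathbb E\mathbf X,\ \sup\mathbb E[\mathbf Z^\top\mathbf X])$, with the supremum over all couplings of $\mathbf Z$ and $\mathbf X$. The supremum is finite because second moments are finite, and the independent coupling shows that it is nonnegative. Thus $z\in\mathcal C$.

For $w=(\mathbf m,a)\in\mathcal C$, the couplings of $\mathbb Q_w$ and $\mathbb Q$ are exactly the laws of $(\mathbf m+a\mathbf Z,\mathbf X)$ as the coupling of $\mathbf Z$ and $\mathbf X$ varies. (For $a>0$ invert the affine map; for $a=0$ there is only one coupling.) Expanding the square and using $a\ge0$,

$$\mathcal W_2^2(\mathbb Q_w,\mathbb Q)=\|w\|^2-2\langle w,z\rangle+\mathbb E\|\mathbf X\|^2 .$$

Subtracting the same equation at $w=z$ gives (3.1).

Finally, in either setting, if $\mathbb Q=\mathbb Q_u$, then (3.1) at $w=u$ has left side zero, which forces $z=u$. $\square$

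### A.3. Proof of Theorem 3.

*Proof.* *The center.* By Lemma 1, $\varphi\circ\boldsymbol\ell$ is convex and Lipschitz. Hence $G=\nu\|\cdot\|^2+\varphi\circ\boldsymbol\ell$ is continuous and $v:=\inf_{\mathcal C}G$ is finite. We argue as in the Hilbert projection theorem. For $z,w\in\mathcal C$ and $0<\lambda<1$,

$$v\le G(\lambda z+(1-\lambda)w)\le\lambda G(z)+(1-\lambda)G(w)-\nu\lambda(1-\lambda)\|z-w\|^2.\tag{A.1}$$

With $\lambda=1/2$, this shows that every minimizing sequence is Cauchy and that any two minimizers coincide. Since $\mathcal C$ is closed, $G$ has exactly one minimizer $z^*$ on $\mathcal C$. By (3.5), $\varphi(\mathbf c(\mathbb Q))\ge v$ for every $\mathbb Q$, with equality exactly when $\mathbb Q=\mathbb Q_{z^*}$.

*The other variables.* Fix $\mathbb Q$ in (2.1) and give the slacks their unique best values. What remains is (2.3) for $\mathbf c(\mathbb Q)$, with the extra constraint $\rho\ge0$. Since $\mathbf c(\mathbb Q)\ge0$, Lemma 1 shows that this constraint changes neither the value $\varphi(\mathbf c(\mathbb Q))$ nor the minimizers.

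Fix $z$ in (3.3), write $s=\|z\|^2-\rho$, and treat the slacks in the same way. Since $\ell_k(z)+s=c_k(\mathbb Q_z)-\rho$, what remains is (2.3) for $\mathbf c(\mathbb Q_z)$. Its value is $G(z)$ by (3.5).

Both problems therefore attain the minimum $v$, and their optimizers are described by the same data: the center with coordinate $z^*$, any minimizer $(\rho,t)$ of (2.3) for $\mathbf c(\mathbb Q_{z^*})$, and the corresponding best slacks. This is the bijection (3.4). $\square$

### A.4. Proof of Corollary 4.

*Proof.* Take $w=z^*$ in (A.1), subtract $v$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives $G(z)\ge v+\nu\|z-z^*\|^2$ on $\mathcal C$. For the point $z$ associated with $\mathbb Q$, (3.5) and (3.1) now yield

$$\Phi(\mathbf c(\mathbb Q),\rho,t)\ge\varphi(\mathbf c(\mathbb Q))\ge v+\nu\|z-z^*\|^2+\nu\,\mathcal W_2^2(\mathbb Q_z,\mathbb Q)=v+\nu\,\mathcal W_2^2(\mathbb Q_{z^*},\mathbb Q).\qquad\square$$
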